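# A Conditional Lower Bound for Second-order Cone Programming on the Real RAM with Roots and Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether feasibility in Second-Order Cone Programming (SOCP) with real data can be decided exactly in a number of steps polynomial in the dimensions. A step may be an arithmetic operation, a square root, a root of a polynomial, a rounding, or the exact solution of an SOCP subproblem with a fixed number of cones. The size of the numbers is unrestricted. Under the Generalized Riemann Hypothesis (GRH), we prove that such an algorithm would distinguish from uniform, modulo some large primes, the output of every efficiently computable polynomial map with more outputs than inputs. The advantage is exponentially small, but it does not decrease with the prime. Hence no such algorithm exists if GRH holds and planted quadratic systems over large prime fields are pseudorandom in a strong quantitative sense. A strong one-wayness hypothesis against quantum circuits can replace pseudorandomness. The conclusion also holds for semidefinite programming.

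**Key words:** Second-order Cone Programming, Pivot, Real RAM, Lower Bound, Pseudorandomness

## 1. Introduction

Muramatsu [14] carried dictionaries and pivots over from linear programming (LP) to a class of second-order cone programming (SOCP) problems with one cone. His pivot uses arithmetic operations and square roots, and his algorithm converges under nondegeneracy assumptions. He suggested using the one-cone case as a building block for problems with many cones. We ask how efficient an exact method built from such steps can be. Can it decide feasibility, or test a basic solution for optimality, in polynomially many steps?

For LP, a strongly polynomial algorithm was announced in 2026 (see [21] and its references). For semidefinite programming (SDP), and hence for SOCP, feasibility lies in both NP and coNP over the reals (Ramana [17]). It can be decided in a number of operations that depends only on the dimensions (Porkolab and Khachiyan [15]).

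The known obstacles do not answer our question. Unsolvability by radicals (Bajaj [2]) and lower bounds in terms of accuracy (Hochbaum [8]) concern computing a solution, not a yes-or-no answer. The circuit comparison problem that Tarasov and Vyalyi [20] reduce to SDP is easy when arithmetic has unit cost. Ben-Or's method [4] allows square roots, but gives only polynomial bounds here. An unconditional superpolynomial bound would separate P from NP over the reals.

In this paper we give a negative answer under two assumptions. The first is the Generalized Riemann Hypothesis for Dedekind zeta functions (GRH). The second can be taken to be the following. Choose $n+1$ random quadratic polynomials in $n$ variables modulo a prime of $\lambda$ bits, where $\lambda$ is a large power of $n$. Then circuits of size $\lambda^4$ cannot detect a planted common zero with advantage $2^{-\lambda^\delta}$, for some fixed $\delta>0$. This demands a much smaller advantage than the customary assumption on quadratic systems [5], and we do not derive it from that assumption. Any other efficiently computable polynomial map with more outputs than inputs and this property would serve as well.

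The bound holds for machines with arbitrarily nested roots, rounding, arbitrary real constants, and oracles for SOCP with a fixed number of cones. It also holds if discrete information, such as an optimal basis, is guessed for free and only has to be verified. We know of no published superpolynomial bound, conditional or not, for this problem in a unit-cost model with square roots. The result concerns real data and says nothing about the Turing model, for which see [19].

The difficulty comes from the roots. Without them, one can follow a computation path and obtain a small circuit for a multiple of the boundary polynomial, as in Shub and Smale [18]. With them, this argument fails: the inequality $\sum_{i=1}^n\sqrt{a_i}\ge\theta$ is tested in $O(n)$ steps, although its boundary has exponential degree. Nor can one simply run the algorithm modulo a prime, where a root may not exist and there is no "positive" one.

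We therefore count all choices of roots at once. We show that, at some step, the choices that pass a certain test form more Galois orbits on the boundary than off it. Averaging over primes turns the extra orbit into a statistical bias. The use of GRH to pass to finite fields follows Koiran [11] and Bürgisser [6].

Sections 2 and 3 describe the algorithms covered. Section 4 constructs the hard instances. Sections 5 and 6 find the extra orbit, and Section 7 counts solutions modulo primes. The main theorems are in Section 8.

Besides general SOCP, we consider the many-cone version of the class in [14], with no linear variables and zero right-hand side:

$$\langle P\rangle\ \begin{cases}\text{minimize}&\sum_i(c_i^Tu_i+u_{i0})\\ \text{subject to}&\sum_iR_iu_i=0,\quad \|u_i\|\le u_{i0}\ \text{ for all }i.\end{cases}$$

By the separation theorem, the origin is optimal for $\langle P\rangle$ if and only if the following system is feasible:

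$$\langle D\rangle\qquad \|c_i-R_i^T\xi\|\le1\quad\text{for all }i.$$

**Notation.** An *arithmetic circuit* uses $+,-,\times$ and real constants. It is an *integer circuit* if its only constant is $1$. Its size counts all gates, inputs and outputs. We write $\mathbb F_p$ for the field with $p$ elements. The *advantage* of a Boolean circuit on two distributions is the absolute difference of its acceptance probabilities.

## 2. The Programs

A finite family $\mathcal Q$ of real polynomials *controls* a set $\Gamma\subseteq\mathbb R^r$ if every connected semialgebraic set on which all members of $\mathcal Q$ have constant sign is contained in $\Gamma$ or disjoint from it. We say that $\Gamma$ has *order* $d$ if it is controlled by polynomials of degree at most $d$ with arithmetic circuits of size at most $d$. The number of these polynomials is not restricted. An *operation of order* $d$ is a function $\mathbb R^r\to\mathbb R$ whose graph has order $d$. Partial functions are extended by zero, and we always take $d\ge2$.

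We use the projection theorem of Collins [3, Section 5.1]. Let $\mathcal Q\subset\mathbb R[v,Z]$. A *truncation* of a polynomial is obtained by deleting its terms above some degree in $Z$. Let $\operatorname{Proj}\mathcal Q$ consist of the coefficients in $Z$ of the members of $\mathcal Q$, and the principal subresultant coefficients of all pairs $(P,\partial_ZP)$ and $(P,P')$, where $P,P'$ are truncations of members.

Suppose that these polynomials have constant signs on a connected semialgebraic set $C$. Then every member of $\mathcal Q$ either vanishes on $C\times\mathbb R$ or has constant degree in $Z$. The real roots of the latter members form disjoint continuous graphs over $C$, called *sections*, and the multiplicities are constant along each section. The sections and the bands of their complement are connected semialgebraic sets on which $\mathcal Q$ has constant signs.

**Lemma 1.** *A finite Boolean combination of sets of order $d$ has order $d$. The projection of a set of order $d$ along one coordinate has order $d^{O(1)}$.*

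Proof: For the first statement, take the union of the controlling families. For the second, note that each section or band over $C$ lies inside or outside the set, and projects onto $C$. Hence $\operatorname{Proj}\mathcal Q$ controls the projection. Its members are obtained by interpolation and by determinants of size at most $2d$, so their degrees and circuit sizes are $d^{O(1)}$. □

The four arithmetic operations and the square root have constant order. The $i$-th real root of a polynomial $P$ of degree at most $r$, as a function of the coefficients, has order $r^{O(1)}$. Indeed, its graph is controlled by $P$, $Z$ and $\operatorname{Proj}\{P\}$.

A *program of length $T$ and order $d$* is a countably branching tree of depth at most $T$. On input $v\in\mathbb R^N$, the $j$-th node visited computes

$$z_j=\psi(v,z_1,\dots,z_{j-1}),$$

where $\psi$ is an operation of order $d$ attached to that node. It then branches on $(\lfloor z_j\rfloor,\lceil z_j\rceil)$. This pair determines the sign of $z_j$, and it is available as a pair of constants in the subtree.

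An *algorithm* of length $T$ and order $d$ is a finite list of such programs, with an arbitrary rule that determines the answer from the leaves reached. A list allows one program for each string of guessed or random bits. Thus nondeterministic verification and bounded-error randomization are included.

A problem has a *polynomial algorithm* if, for each format of the data, it has an algorithm with $T,d\le N^{O(1)}$. No uniformity is required. Every polynomial-time real RAM with roots and rounding gives such an algorithm.

## 3. The Subproblems

We next show that a polynomial algorithm can solve a problem with a fixed number of cones in one step per output. This covers LP, convex quadratic programming, and the class of [14].

**Lemma 2.** *Fix $\kappa$. Consider SOCP problems with $N$ data entries, any number of linear constraints, and at most $\kappa$ second-order cones of any dimension. The indicator of feasibility, the optimal value, and each coordinate of the least-norm optimal solution are operations of order $N^{O(1)}$. The exponent depends on $\kappa$.*

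Proof: Write the constraints as $A\xi\ge b$ and $\|B_i\xi+f_i\|\le g_i^T\xi+h_i$. They are feasible if and only if, for some $t_0,\dots,t_\kappa\ge0$, the polyhedron

$$\Pi=\{\xi: A\xi\ge b,\ g_i^T\xi+h_i\ge t_i\ (1\le i\le\kappa)\}$$

contains a point at which $q_0=\|\xi\|^2-t_0^2$ and all $q_i=\|B_i\xi+f_i\|^2-t_i^2$ are nonpositive.

For fixed $t$, this is equivalent to the following: for all $\mu_0,\dots,\mu_\kappa>0$, some $\xi\in\Pi$ has $\sum\mu_iq_i(\xi)\le0$. One direction is clear. For the other, we may assume $\Pi\ne\emptyset$. The set $q(\Pi)+\mathbb R_+^{\kappa+1}$ is convex, and it is closed because $q_0$ is coercive. If it misses the origin, then $\sum\mu_iq_i$ is bounded below on $\Pi$ by a positive number, for some $\mu\ge0$. Since each $q_i$ is bounded below, we can perturb $\mu$ to be positive.

For fixed $t$ and $\mu>0$, the function $\sum\mu_iq_i$ is strictly convex. Its minimum on $\Pi$ is nonpositive if and only if, for some independent set of constraints of $\Pi$, its minimizer with those constraints tight lies in $\Pi$ and has nonpositive value. By Cramer's rule and Lemma 1, this condition has order $N^{O(1)}$. We eliminate the $2\kappa+2$ variables $t,\mu$ by Lemma 1, which proves the claim for feasibility.

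Now let $c$ be the cost vector, and add some of the constraints $c^T\xi\le\gamma$, $\|\xi\|\le\rho$ and $\xi_j=z$. The graphs of the remaining functions are defined from these feasibility problems with a bounded number of further quantifiers. □

## 4. The Instances

Let $F(x,\theta)$ be a polynomial map into $\mathbb R^N$, where $x$ and $\theta$ are vectors. We call an algorithm *sensitive to $F$* if, for every $x$ in some nonempty open set, its answer on the input $F(\cdot,\cdot)$ is not constant in any neighborhood of $(x,0)$.

We first define the *planted quadratic map* $G_n^{\rm quad}$. Its argument $x$ consists of a point $a\in\mathbb R^n$ and the coefficients of quadratic polynomials $h_0,\dots,h_n$ in $n$ variables without constant terms. Its value is the coefficient vector of the polynomials $f_i=h_i-h_i(a)$. Modulo $p$, a uniform argument gives a random system with a planted common zero.

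**Lemma 3.** *Suppose that an algorithm of length $T$ and order $d$ decides $\langle D\rangle$ with $n+1$ cones and $R_i\in\mathbb R^{n\times n}$. Then some algorithm of length $T+n^{O(1)}$ and order $O(d)$ is sensitive to $G_n^{\rm quad}(x)+\theta$.*

Proof: Take $x$ near the point given by

$$a=0,\qquad h_0(\xi)=\|\xi\|^2-\sum_j\xi_j,\qquad h_i(\xi)=\|\xi\|^2+\xi_i\quad(i\ge1).$$

All polynomials near these are strictly convex with negative minimum. By Cholesky factorization, we convert the system $f_0\le0,\dots,f_n\le0$ into the form $\langle D\rangle$ and run the given algorithm.

At $\theta=0$, the point $a$ is feasible. Moreover, $\sum\mu_i\nabla f_i(a)=0$ for some $\mu>0$, so $\sum\mu_if_i\ge0$ everywhere. Any increase of the constant terms therefore makes the system infeasible. □

General SOCP allows an arbitrary polynomial map. The construction uses a penalized parabolic relaxation, an idea studied by Madani, Ashraphijuo, Kheirandishfard and Atamtürk [13].

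**Lemma 4.** *Let $G=(G_1,\dots,G_m)$ have an integer circuit of size $s$. Suppose that its Jacobian has maximal rank $r<m$, and number the outputs so that $G_1,\dots,G_r$ attain this rank. There is an SOCP format with $O(s)$ variables and constraints, and only three-dimensional cones, with the following property. If an algorithm of length $T$ and order $d$ decides feasibility in this format, then some algorithm of length $T+s^{O(1)}$ and order $O(d)$ is sensitive to $G(x)+\theta_me_m$, and hence to $G(x)+\theta$.*

Proof: After renumbering the inputs, choose $\bar x$ at which $\partial(G_1,\dots,G_r)/\partial(x_1,\dots,x_r)$ is nonsingular. By the rank theorem, $G_m=\alpha(G_1,\dots,G_r)$ near $\bar x$ for an analytic function $\alpha$.

Freeze the inputs other than $x_1,\dots,x_r$ at their values in $\bar x$. Express each product in the circuit by $4ab=(a+b)^2-(a-b)^2$. We obtain quantities $u_1,\dots,u_S$ and $w_j=u_j^2$, with $S=O(s)$. Here $u_j=x_j$ for $j\le r$, every later $u_j$ is an affine function of earlier quantities, and each output is an affine function $\gamma_i(u,w)$.

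The $S-r$ defining equations, together with $\gamma_i(u,w)=v_i$ for $i\le r$, form a system of $S$ equations

$$Au+Cw=b(v).$$

Let $\bar u$ correspond to $\bar x$. By the chain rule, $A+2C\operatorname{diag}(\bar u)$ is nonsingular. Hence, for $v$ near $G(\bar x)$, the system has a solution $(u^*,w^*)$ with $w_j^*=(u_j^*)^2$ and $u^*$ near $\bar u$. It satisfies $\gamma_m(u^*,w^*)=\alpha(v_1,\dots,v_r)$.

Consider the following SOCP system in $(u,w,\eta,\mu,\zeta,t)$, whose data are affine in $v$:

$$
\begin{aligned}
&Au+Cw=b(v),\qquad u_j^2\le w_j,\\
&\mu=\mathbf 1+C^T\eta,\qquad 2\zeta=2\bar u-A^T\eta,\qquad \zeta_j^2\le\mu_jt_j,\qquad \mu,t\ge0,\\
&\textstyle\sum_j(w_j-2\bar u_ju_j)+\sum_jt_j+b(v)^T\eta\le0,\\
&\gamma_m(u,w)\ge v_m.
\end{aligned}\tag{1}
$$

Given the first two lines, the left side of the third equals $\sum_j(\mu_jw_j-2\zeta_ju_j+t_j)$, which is nonnegative. Thus in any solution of (1), the pair $(u,w)$ minimizes $\sum_j(w_j-2\bar u_ju_j)$ subject to the first line.

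Define $\eta$ by $(A+2C\operatorname{diag}(u^*))^T\eta=2(\bar u-u^*)$. It is small, so $\mu=\mathbf 1+C^T\eta>0$. With $\zeta_j=\mu_ju_j^*$ and $t_j=\mu_j(u_j^*)^2$, the second line holds, and the left side of the third becomes

$$\sum_j\mu_j\big((w_j-u_j^2)+(u_j-u_j^*)^2\big).$$

So $(u^*,w^*)$ is the unique minimizer, and it satisfies the third line. Therefore (1) is feasible exactly when $\alpha(v_1,\dots,v_r)\ge v_m$. For $x$ near $\bar x$, equality holds at $v=G(x)$, and any increase of $v_m$ changes the answer. □

## 5. The Tower

Put $y=(x,\theta)$. A *tower* consists of polynomials

$$Q_j=\sum_{i=0}^{r_j}q_{ji}(y,z_1,\dots,z_{j-1})\,z_j^i\qquad(1\le j\le t,\ r_j\ge1)$$

and a polynomial $\Phi(y,z_1,\dots,z_t)$. It defines the sets

$$X=\Big\{(y,z): Q_j=0,\ \ q_{jr_j}\frac{\partial Q_j}{\partial z_j}\ne0\ \text{ for all }j\Big\},\qquad Y=X\cap\{\Phi=0\}.$$

Points are complex unless another field is named. A vector is *generic* if its coordinates are algebraically independent over the field generated by the coefficients. Let $\nu(X)$ be the number of points of $X$ over a generic $y$, and $\nu_0(X)$ the number over $(x,0)$ with $x$ generic. We use the same notation for $Y$. The tower is *critical* if

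$$\nu(X)=\nu_0(X)\quad\text{and}\quad\nu(Y)<\nu_0(Y).\tag{2}$$

In words, no choice of roots is lost at $\theta=0$, and more choices pass the test $\Phi=0$ there.

**Lemma 5.** *If an algorithm of length $T$ and order $d$ is sensitive to $F$, then there is a critical tower with $t\le T$ and $r_j\le d$. Each $q_{ji}$, and $\Phi$, is computed from $F(y)$ and $z$ by an arithmetic circuit of size $d^{O(1)}$.*

Proof: Close the controlling family at each node under truncation and differentiation in the last variable. Fix circuits of size $d^{O(1)}$ for the members of all the resulting projection sets. Only countably many constants occur. Choose $x^*$ in the open set of sensitivity, with coordinates algebraically independent over these constants, and put $y^*=(x^*,0)$.

For one of the finitely many programs, the leaf reached is not locally constant at $y^*$. We follow its path at $y^*$ and construct $Q_1,Q_2,\dots$. At stage $t$ we maintain a complex ball $W$ about $y^*$ with two properties.

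(a) Over $W$, the set $X$ is a disjoint union of finitely many graphs of holomorphic maps $W\to\mathbb C^t$, called *sheets*.

(b) For all real $y\in W$, the program follows the same first $t$ edges. The values it computes lie on one distinguished sheet.

These hold for $t=0$. We stop as soon as we find a polynomial $\Phi$ that, on some sheet, vanishes over $y^*$ but not identically. This sheet need not be the distinguished one.

By (b), the current node is not a leaf. Let $\psi$ be its operation and $\mathcal Q$ its family. If a member of $\operatorname{Proj}\mathcal Q$ can serve as $\Phi$, we stop. Otherwise, shrink $W$ so that each member is either identically zero or nowhere zero on each sheet.

The vectors $(F(y),z_1,\dots,z_t)$ computed for real $y\in W$ form a connected semialgebraic set $C$, on which $\operatorname{Proj}\mathcal Q$ has constant signs. The graph of $\psi$ over $C$ is a union of sections and bands, and so it is a single section. This section is a root of constant multiplicity $e$ of some member of $\mathcal Q$ that does not vanish on $C\times\mathbb R$. Truncate that member to its degree over $C$, and differentiate it $e-1$ times. Call the result $Q_{t+1}$.

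A sheet on which the leading coefficient of $Q_{t+1}$ vanishes identically contributes nothing to the new $X$. On any other sheet, $Q_{t+1}$ has constant degree. It also has a constant number of distinct complex roots, since the subresultants determine this number. By continuity of roots, no multiple root splits near $y^*$. After shrinking $W$, the simple roots are therefore exactly the holomorphic continuations of those at $y^*$. This proves (a), and the computed value lies on one of the new sheets.

If $z_{t+1}(y^*)$ is not an integer, the next edge is locally constant. If it is an integer $a$, then either we stop with $\Phi=z_{t+1}-a$, or $z_{t+1}=a$ on the whole distinguished sheet. This proves (b).

The construction must stop with $t\le T$. Property (a) gives $\nu(X)=\nu_0(X)$. The number $\nu(Y)$ counts the sheets on which $\Phi$ vanishes identically, whereas $\nu_0(Y)$ counts those on which it vanishes over $y^*$. Hence (2) holds. □

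## 6. Integer Towers

From now on, $F$ has an integer circuit of size $s$, and $\sigma=s+T+d$. A positive number is *moderate* if it is at most $2^{\sigma^{O(1)}}$. An integer polynomial is moderate if its degree and the bit lengths of its coefficients are moderate. An *integer tower* is a tower of moderate integer polynomials in $\sigma^{O(1)}$ variables.

### 6.1. The monic form

Let $E$ bound the degrees in an integer tower. We substitute $z_j=w_j/\ell_j$ successively, as follows. Put

$$\tilde q_{ji}=(\ell_1\cdots\ell_{j-1})^E\,q_{ji}(y,w_1/\ell_1,\dots,w_{j-1}/\ell_{j-1}),\qquad \ell_j=\tilde q_{jr_j},$$

$$M_j=w_j^{r_j}+\sum_{i<r_j}\tilde q_{ji}\,\ell_j^{\,r_j-1-i}w_j^i.$$

Clear denominators in $\Phi$ in the same way to obtain $\tilde\Phi$. Set

$$U=\prod_j\ell_j\frac{\partial M_j}{\partial w_j},\qquad U'=U\tilde\Phi.$$

Each stage multiplies the bounds on degrees and bit lengths by a moderate factor, so all these polynomials are moderate. Over every field, the substitution identifies $X$ with $\{M=0,\ U\ne0\}$, and $X\setminus Y$ with $\{M=0,\ U'\ne0\}$.

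The algebra $\mathbb Z[y,w]/(M_1,\dots,M_t)$ is free over $\mathbb Z[y]$, of moderate rank $D=\prod r_j$. Let $\chi_P(y,V)$ be the characteristic polynomial of multiplication by $P$. At any $y$ over any field, its roots are the values of $P$ at the solutions of $M=0$ in the algebraic closure, counted with multiplicity. Solutions with $U\ne0$ are simple. Hence, for $P\in\{U,U'\}$,

$$\#\{w:M(y,w)=0,\ P(y,w)\ne0\}=D-\operatorname{ord}_{V=0}\chi_P(y,V).\tag{3}$$

If $P$ is moderate, so is $\chi_P$. To see this, let $|y_i|\le R$ with $R\ge2$. The root bound for monic polynomials, applied successively to the $M_j$, gives $|P(y,w)|\le R^{E'}$ at all solutions, with $E'$ moderate. So the coefficients in $V$ of any monic factor of $\chi_P$ in $\mathbb C[y][V]$ are bounded by $2^DR^{DE'}$. By Cauchy's estimates, such a factor has moderate degree, and its coefficients have absolute value at most $2^{D+DE'}$.

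### 6.2. The constants and the extra orbit

We use the following bound [6, Section 4]. Suppose that a system of integer polynomial equations in $c$ unknowns has a complex solution, and that its degrees and coefficient bit lengths are at most $B\ge\max(c,2)$. Then it has a solution $\tau_i=v_i(\beta)/a$. Here $a$ is a positive integer, the $v_i$ are integer polynomials, and $\beta$ is a root of an irreducible integer polynomial $g$. All degrees and bit lengths are $B^{O(c)}$.

**Lemma 6.** *In the circuits of Lemma 5, replace the real constants by variables $\tau_i$. There are $g$, $v_i$ and $a$ as above such that the equations*

$$g(\beta)=0,\qquad a\tau_i-v_i(\beta)=0,\tag{4}$$

*followed by $Q_1,\dots,Q_t$ and the test $\Phi$, form a critical integer tower.*

Proof: First regard $(\tau,y)$ as the parameters of an integer tower, and form $\chi_U$ and $\chi_{U'}$. As polynomials in $(y,V)$, they have a moderate number of coefficients. Each coefficient is a moderate polynomial in $\tau$. By (3), the four numbers in (2) depend only on which of these coefficients vanish at $\tau$.

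The vanishing pattern of the original constants is described by a system of moderate equations, with one extra unknown that inverts the product of the nonzero coefficients. Apply the quoted bound to this system. All conjugates of $\beta$ give the same pattern. Thus, after (4) is prefixed, each of the four numbers in (2) is multiplied by $\deg g$. □

For an integer tower, let $\omega$ be the number of Galois orbits, over $\mathbb Q(y)$, of the points of $Y$ above a generic $y$. Let $\omega_0$ be the number of orbits, over $\mathbb Q(x)$, of the points of $Y$ above $(x,0)$ with $x$ generic.

**Lemma 7.** *A critical integer tower satisfies $\omega_0\ge\omega+1$.*

Proof: The projection from $X$ to $y$-space is a local analytic isomorphism. Hence $X$ is smooth, and its $\mathbb Q$-irreducible components $X_i$ are disjoint and open in $X$. The fiber of $X_i$ over a generic $y$ is nonempty. It consists of generic points of $X_i$, so it is a single Galois orbit. Thus $\omega$ is the number of components contained in $Y$.

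The implicit function theorem gives $\nu_0(X_i)\le\nu(X_i)$. Since $\nu_0(X)=\nu(X)$, equality holds for every $i$. Therefore the components contained in $Y$ supply exactly $\nu(Y)$ points above a generic $(x,0)$. These points form a Galois-invariant set with at least $\omega$ orbits. Since $\nu_0(Y)>\nu(Y)$, there is a further orbit. □

## 7. Counting Solutions

We need three published estimates.

- **Irreducibility** (Kaltofen [9]). For polynomials of degree $e\ge2$ in $k\ge2$ variables, there are integer polynomials in the coefficients, the Noether forms, whose degrees and bit lengths are $(ek)^{O(1)}$. Over any field, they all vanish exactly when the degree drops or the polynomial is reducible over the algebraic closure.
- **Rational points** (Cafure and Matera [7]). An absolutely irreducible polynomial of degree $e$ in $m+1$ variables over $\mathbb F_p$ has $p^m+O(e^5p^{m-1/2})$ zeros.
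- **Prime ideals** (Lagarias and Odlyzko [12]). Under GRH, a number field $K$ has $\operatorname{Li}(B)+O\big(\sqrt B\,(\log|\operatorname{disc}K|+[K:\mathbb Q]\log B)\big)$ prime ideals of norm at most $B$.

**Lemma 8.** *Assume GRH. Consider an integer tower with $m\ge1$ parameters $y$. If $\lambda$ exceeds a suitable fixed power of $\sigma$, then the average of $p^{-m}\#Y(\mathbb F_p)$ over the $\lambda$-bit primes differs from $\omega$ by at most $1/8$.*

Proof: By subtraction, it suffices to prove the corresponding statement, with error $1/16$, for $\{M=0,\ P\ne0\}$ with $P=U$ and $P=U'$. Suppose that this set has $\nu$ points over a generic $y$, forming $c$ orbits. If $\nu=0$, it is empty over every field by (3). So assume $\nu\ge1$.

*Reduction to one equation.* The vectors $P\cdot(1,w_1,\dots,w_t)$ at these $\nu$ points are distinct and nonzero. Hence, for some nonnegative integer $k\le t(D+1)^2$, the polynomial

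$$\Lambda=P\cdot(1+kw_1+\dots+k^tw_t)$$

takes distinct nonzero values at them. Then $\chi_\Lambda=V^{D-\nu}\chi$, where $\chi$ is squarefree and has $c$ irreducible factors over $\mathbb Q$. The polynomial $\Delta(y)=\chi(y,0)\operatorname{disc}_V\chi$ is nonzero and moderate.

Let $y\in\mathbb F_p^m$ with $\Delta(y)\ne0$. Since $V^{D-\nu}$ divides $\chi_P$, at most $\nu$ solutions over $\overline{\mathbb F}_p$ have $P\ne0$. On these solutions, $\Lambda$ takes all $\nu$ roots of $\chi(y,\cdot)$ as values. So $\Lambda$ is a bijection onto the roots, and it commutes with the Frobenius map. In particular, the solutions in $\mathbb F_p^t$ correspond to the roots in $\mathbb F_p$.

If $\Delta$ is nonzero modulo $p$, the remaining values of $y$ contribute at most $D(\deg\Delta)p^{m-1}$ to either count.

*Reduction to one variable.* Factor $\chi=\prod\psi_i$ over $\overline{\mathbb Q}$ into irreducible polynomials monic in $V$. Their coefficients are algebraic integers, bounded as in Section 6.1. Choose an integer point with moderate coordinates at which the $\psi_i$ take distinct values $\gamma_i$. Then $h(V)=\prod(V-\gamma_i)$ is a moderate squarefree integer polynomial with $c$ irreducible factors.

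For each nonlinear $\psi_i$, choose a Noether form that is nonzero at it. Take the norm of this value from the field of coefficients of $\psi_i$, which has degree at most $D$. Discard the primes that divide one of these norms, or $\operatorname{disc}h$, or all coefficients of $\Delta$. Only a moderate number of primes is discarded.

For any other $p$, reduce modulo a prime above $p$. The $\psi_i$ stay absolutely irreducible and distinct, and Frobenius permutes them as it permutes the $\gamma_i$. So the number of them defined over $\mathbb F_p$ equals the number $\rho(p)$ of roots of $h$ in $\mathbb F_p$.

An $\mathbb F_p$-rational zero of any other factor is also a zero of a conjugate factor. Common zeros of two factors lie over $\Delta=0$. Consequently the number of solutions over $\mathbb F_p$ is

$$\rho(p)\,p^m+O(Ep^{m-1/2})$$

for some moderate $E$.

*Averaging.* For $p\nmid\operatorname{disc}h$, the roots of an irreducible factor of $h$ correspond to the prime ideals of norm $p$ in its number field. These $c$ fields have moderate degrees and log-discriminants. Together they have at most $D\sqrt B$ prime ideals whose norm is composite and at most $B$.

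The prime ideal estimate now shows that the average of $\rho(p)$ is $c+O(E\lambda^22^{-\lambda/2})$, after enlarging $E$. The discarded primes fit within this error, since all normalized counts are at most $D$. The total error is below $1/16$ once $\lambda$ exceeds a fixed power of $\sigma$. □

## 8. The Lower Bound

**Theorem 9.** *Assume GRH. There is an absolute constant $C$ with the following property. Let $F$ have an integer circuit of size $s$, and let an algorithm of length $T$ and order $d$ be sensitive to $F$. Put $\sigma=s+T+d$. Then for every $\lambda\ge\sigma^C$, there are a $\lambda$-bit prime $p$ and a Boolean circuit of size at most $\sigma^C\lambda^3$ that distinguishes $F(x,0)$ from $F(x,\theta)$ with advantage at least*

$$\tfrac14(2d)^{-T}.$$

*Here $x$ and $\theta$ are independent and uniform over $\mathbb F_p$.*

Proof: Take the critical integer tower of Lemma 6. Let $\mathcal T_p$ be the set of solutions of (4) over $\mathbb F_p$ that satisfy the nonvanishing conditions of a tower. For each such solution $\tau$ and each $v\in\mathbb F_p^N$, let $n_\tau(v)$ count the vectors $z\in\mathbb F_p^t$ that satisfy the remaining conditions for $Y$, with $F(y)$ replaced by $v$.

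Apply Lemma 8 to the tower and to its restriction to $\theta=0$. By Lemma 7, the average over $p$ of

$$\sum_{\tau\in\mathcal T_p}\Big(\mathbb E\,n_\tau(F(x,0))-\mathbb E\,n_\tau(F(x,\theta))\Big)$$

is at least $3/4$. Lemma 8 for (4) alone, with the zero polynomial as test, shows that the average of $|\mathcal T_p|$ is at most $9/8$. So for some $p$ and $\tau$, the difference in parentheses is at least $1/2$. We fix them.

Let $d'$ be the power of two with $d\le d'<2d$. On input $v$, run the following procedure.

STEP 1 For $j=1,\dots,t$, do the following in order.
- Compute the coefficients of $Q_j$ as a polynomial in $z_j$. Reject if the leading one is zero.
- List its simple roots in $\mathbb F_p$ in increasing order.
- Choose $i\in\{1,\dots,d'\}$ uniformly. Let $z_j$ be the $i$-th root, and reject if there is none.

STEP 2 Accept if and only if $\Phi=0$.

The acceptance probability is $(d')^{-t}n_\tau(v)$. Hence the advantage is at least $\frac12(d')^{-t}$.

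We find the roots by Rabin's randomized method [16]. With $\sigma^{O(1)}\lambda^3$ bit operations, the total probability of failure is at most $\frac14(d')^{-t}$, and we reject upon failure. Fixing the random bits in the best way gives the circuit. □

The advantage in Theorem 9 does not depend on $\lambda$. This conflicts with each of the following hypotheses. In both, the maps have integer circuits of size $n^{O(1)}$.

**Hypothesis A.** There are $\delta>0$ and polynomial maps $G_n$, with more outputs than inputs, such that the following holds for every large integer $e$ and all sufficiently large $n$. For every prime $p$ of $\lambda=n^e$ bits, every Boolean circuit of size $\lambda^4$ has advantage less than $2^{-\lambda^\delta}$ in distinguishing $G_n(x)$, for uniform $x$ over $\mathbb F_p$, from a uniform vector.

**Hypothesis B.** There are polynomial maps $f_n$, with equally many inputs and outputs and with Jacobian determinant not identically zero, such that the following holds for all large integers $e,e'$ and all sufficiently large $n$. For every prime $p$ of $n^e$ bits, every quantum circuit of size $n^{e'}$ recovers a uniform $x$ over $\mathbb F_p$ from $f_n(x)$ with probability less than $p^{-2}$.

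The natural candidates are $G_n^{\rm quad}$ for Hypothesis A and, for Hypothesis B, the map $(h,a)\mapsto(h,h(a))$, where $h$ is a system of $n$ quadratics in $n$ variables. The attacks we know either take time exponential in $n$ or guess most of the unknowns, losing a factor $p$ for each. Both hypotheses are unproved.

**Theorem 10.** *Assume GRH.*

(1) *If Hypothesis A or Hypothesis B holds, then SOCP feasibility with real data has no polynomial algorithm, even if all cones are three-dimensional. The same is true for SDP feasibility.*

(2) *If Hypothesis A holds for $G_n^{\rm quad}$, then no polynomial algorithm decides whether the origin is optimal for $\langle P\rangle$.*

(3) *Suppose that, for some $\epsilon,\delta>0$ and all large $n$, the bound of Hypothesis A holds for $G_n^{\rm quad}$ with $\lambda=\lfloor2^{\epsilon n}\rfloor$. Then every algorithm for the question in (2), with $n+1$ cones and $R_i\in\mathbb R^{n\times n}$, has $T+d\ge2^{\Omega(n)}$.*

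Proof: Suppose that Hypothesis A holds and that a polynomial algorithm exists. Lemma 4 gives an algorithm sensitive to $G_n(x)+\theta$, with $\sigma\le n^{O(1)}$. For a large fixed $e$ and all large $n$, the number $\lambda=n^e$ satisfies

$$\lambda\ge\sigma^C,\qquad\lambda^\delta\ge2+T\log_2(2d).\tag{5}$$

Since $G_n(x)+\theta$ is uniform, Theorem 9 contradicts Hypothesis A. Using Lemma 3 instead of Lemma 4 proves (2). Under the assumption of (3), one of the inequalities (5) must fail for $\lambda=\lfloor2^{\epsilon n}\rfloor$. Hence $\sigma\ge2^{\Omega(n)}$, which proves (3).

It remains to treat Hypothesis B. We use the quantum Goldreich–Levin argument of Adcock and Cleve [1]. Apply Lemma 4 to $G(x,a)=(f_n(x),a,a^Tx)$, perturbing only the last output. For a large fixed $e$, Theorem 9 gives a prime $p$ of $n^e$ bits and a Boolean circuit $B$ of polynomial size. It distinguishes $(f_n(x),a,a^Tx)$ from $(f_n(x),a,\theta)$, with $\theta$ uniform, with advantage at least $p^{-1/2}$.

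For $v=f_n(x)$, write

$$(-1)^{B(v,a,\theta)}=\sum_{b,k}\hat B_v(b,k)\,\exp\big(2\pi i(b^Ta+k\theta)/p\big).$$

The mean of this function on the hyperplane $\theta=a^Tx$, minus its overall mean, is

$$\varepsilon_x=\sum_{k\ne0}\hat B_v(-kx,k).$$

Thus $|\mathbb E\,\varepsilon_x|\ge2p^{-1/2}$.

Prepare the uniform superposition over $(a,\theta)$ with phases $(-1)^{B(v,a,\theta)}$, apply the Fourier transform, and measure. The outcome is $(b,k)$ with probability $|\hat B_v(b,k)|^2$. By the Cauchy–Schwarz inequality, $k\ne0$ and $-b/k=x$ with probability at least $\varepsilon_x^2/p$. Averaged over $x$, this is at least $4p^{-2}$. The procedure can be implemented with error $p^{-2}$ by a quantum circuit of polynomial size [10]. This contradicts Hypothesis B.

Finally, every second-order cone constraint is a linear matrix inequality, which gives the statement on SDP. □

The exponent in (3) has the right order. With squared slack variables, $\langle D\rangle$ becomes one quartic equation in $2n+1$ unknowns. Its solvability can be decided in $2^{O(n)}$ arithmetic operations and comparisons [3].

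## 9. Concluding Remarks

Under GRH and either hypothesis of Section 8, no method decides SOCP feasibility exactly with polynomially many pivots, if each pivot is made of polynomially many arithmetic operations, roots and roundings. By Lemma 2, this remains true if a pivot may solve whole subproblems with a fixed number of cones. In particular, exact SOCP then has no polynomial reduction, in this model, to LP or to the one-cone class. The obstacle is not the choice of a pivot rule, because discrete choices are free in our model. The result does not affect methods that converge in the limit or stop at a prescribed accuracy.

Three questions remain open. The factor $(2d)^{-T}$ in Theorem 9 comes from guessing roots, and we do not know whether a customary cryptographic assumption can replace our stronger ones. We also do not know whether GRH can be removed. Finally, our operations do not include the exponential function or the logarithm.
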